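\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{hyp}{Assumption}
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\mb}{\overline{m}}
\newcommand{\vp}{\varphi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Wardrop equilibria: the error of the averaged continuous model on weakly disordered lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Wardrop equilibria on dense lattice networks on the $d$-dimensional torus, for a nondegenerate translation invariant demand. Roads are two-way and have capacities $1+\sigma\eta$, with $\eta$ i.i.d., bounded, centered and nonconstant. We compare the expected Beckmann cost with the value of the continuous model in which capacities are replaced by their mean. The error is positive, but as $\sigma\to0$ it is much smaller than the order $\sigma^2$ known for resistor networks. It is governed by a number $D\in\{d-1,d,\infty\}$ attached to the directions of the network. Through the $D$-dimensional random field Ising model, we show that it is $\Theta(\sigma^4)$ if $D=1$, $\exp(-\Theta(\sigma^{-4/3}))$ if $D=2$ and $\exp(-\Theta(\sigma^{-D}))$ if $3\le D<\infty$. It is at most $\exp(-e^{c/\sigma})$ if $D=\infty$. In this last case, and only then, the averaged model is exact for every centered periodic $\eta$ once $\sigma$ is small enough.
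\end{abstract}

\section{Introduction}

In a Wardrop equilibrium \cite{W}, every user of a congested network follows a fastest path, the traveling times being produced by the users themselves. Equilibria are the minimizers of a convex cost \cite{BMW}. On a dense network one would like to replace this very large problem by a continuous one. An isotropic continuous model is due to Carlier, Jimenez and Santambrogio \cite{CJS}. Baillon and Carlier \cite{BC} derived an anisotropic one from the square grid, and Hatchi \cite{H} formulated it for general finite families of directions in $\RR^d$. In \cite{H}, the continuous model retains from the network only its directions and the mean density of arcs in each of them. We call it the \emph{averaged model}.

Actual networks are irregular at the scale of one arc, and homogenization theory warns against averaging coefficients. For a resistor network with independent conductances $1+\sigma\eta$, the mean conductance differs from the effective one at order $\sigma^2$ (see \cite{JKO} for the general theory). The purpose of this paper is to find the corresponding error for congested traffic with a prescribed transport plan. We work on the torus, with two-way roads, bounded i.i.d. capacities and a translation invariant demand which uses every cone of directions. The averaged model then turns out to be never exact, and yet far more accurate than for resistors. For uniform demand and the same congestion function in all directions, Theorem \ref{main} gives the following errors as $\sigma\to0$.

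\begin{center}
\begin{tabular}{ll}
lattice & error of the averaged model\\ \hline
square, triangular & $\Theta(\sigma^4)$\\
cubic, face-centered cubic & $\exp(-\Theta(\sigma^{-4/3}))$\\
cartesian, $d\ge4$ & $\exp(-\Theta(\sigma^{-(d-1)}))$\\
body-centered cubic & positive, at most $\exp(-e^{c/\sigma})$
\end{tabular}
\end{center}

The reason is a feature of the models in \cite{BC,H}: their metric is polyhedral, so each user has a great many shortest paths. Consider one cell of the square grid. Let some users heading north-east, and as many heading south-east, take its bottom side instead of its top side. Nobody makes a detour, and the total traffic on each vertical side is unchanged. Traffic has thus moved from one horizontal road to the next at no cost. Such exchanges compensate for variations of capacity inside a layer of dimension $d-1$, until the users available for them run out. This happens when the deficit of capacity in a subset of the layer exceeds a multiple of its perimeter, which is the Imry--Ma competition \cite{IM} of the random field Ising model. Some networks have no such layers. For them the averaged model is even exact under small periodic perturbations (Theorem \ref{per}).

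The closest earlier result is that of Aldous \cite{A}. For the square lattice with uniform demand, i.i.d. quadratic costs and an upper bound on the flows, he proved that the normalized optimal cost converges, to a constant defined by a limit of variational problems. Homogenization theorems with cell formulas were obtained in \cite{GKMP} for dynamical transport on periodic graphs, and in \cite{GMP} for finitely many species on random graphs with costs of linear growth. These results identify limits but do not give the estimates above. We know of no earlier determination of this error for a multicommodity problem.

Three ingredients of our proof come from elsewhere. The exponent $4/3$ rests on a theorem on lattice animals, stated by Ding and Wirth \cite{DW} and going back to Leighton and Shor \cite{LS} and Talagrand \cite{T}. The positivity of the error rests on Ornstein's non-inequality \cite{O,KK}. The idea of building paths from local flows with a Markov chain is taken from \cite{A}.

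Our bounds hold for both the lower and the upper limit as the mesh goes to $0$; we do not prove that these limits agree. In the doubly exponential case we have no matching lower bound.

The paper is organized as follows. Section 2 describes the discrete model. Section 3 gives the assumptions, the averaged model and the main theorem, which is proved in Section 4. Section 5 treats periodic capacities.

\section{The discrete model}

\subsection{Notations and definition of Wardrop equilibria}

Let $d\ge2$ and let $V\subset\ZZ^d\setminus\{0\}$ be a finite set of \emph{directions} which generates $\ZZ^d$ and satisfies $V=-V$. Other lattices are brought to $\ZZ^d$ by a linear map. We fix a set $V_+$ containing one element of each pair $\pm v$. The network of mesh $1/n$ has nodes $x\in(\ZZ/n\ZZ)^d$ and arcs $(x,v)$, $v\in V$, going from $x$ to $x+v$.

\textbf{Capacities:} We are given $\sigma\in(0,1)$ and $\eta:\ZZ^d\times V\to[-1,1]$ such that
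\begin{equation}\label{twoway}
\eta(x,v)=\eta(x+v,-v).
\end{equation}
The capacity, or number of lanes, of an arc is $\kappa=1+\sigma\eta$. On the torus we use the values $\eta(x,v)$ with $x\in\{0,\dots,n-1\}^d$ and $v\in V_+$, and complete them by \eqref{twoway}.

\textbf{Traveling times:} If the arc $(x,v)$ carries the mass $m(x,v)$, its traveling time is
\[
t(x,v)=g_v\big(m(x,v)/\kappa(x,v)\big).
\]

\textbf{Transport plan:} Given a probability $\gamma_n$ on $(\ZZ/n\ZZ)^d$, each node $x$ sends the mass $\gamma_n(z)/n$ to $x+z$. A family of arc-masses is \emph{admissible} if it is obtained by distributing these masses over paths with the prescribed endpoints. It is a \emph{Wardrop equilibrium} if this can be done using only paths of minimal traveling time.

\subsection{Variational characterization of equilibria}

Put $G_v(s)=\int_0^sg_v$ and $H_v(t)=\sup_{s\ge0}\{st-G_v(s)\}$. For continuous increasing $g_v$, the equilibria are by \cite{BMW} the solutions of
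\begin{equation}\label{En}
\Ec_n=\min_{m\text{ admissible}}\ n^{-d}\sum_{(x,v)}\kappa(x,v)\,G_v\Big(\frac{m(x,v)}{\kappa(x,v)}\Big).
\end{equation}

\section{The main result}

\subsection{Assumptions and the averaged model}

\begin{hyp}\label{hg}
Each $g_v=g_{-v}:\RR_+\to\RR_+$ is continuous, and is $C^1$ with positive derivative on $(0,\infty)$.
\end{hyp}

\begin{hyp}\label{hgam}
The image of $\gamma_n$ by $z\mapsto z/n$ converges weakly to a probability $\gamma$ on $\RR^d/\ZZ^d$ which is invariant under $z\mapsto-z$.
\end{hyp}

In the averaged model, a trip is described by a vector $\rho\in\RR_+^V$, where $\rho_v$ is the amount traveled in direction $v$. Let $\mathcal Q(\gamma)$ be the set of probabilities $Q$ on $\RR_+^V$ with finite mean under which $\sum_v\rho_vv$ modulo $\ZZ^d$ has law $\gamma$. We set
\begin{equation}\label{Ebar}
\overline\Ec=\inf_{Q\in\mathcal Q(\gamma)}\ \sum_vG_v\Big(\int\rho_v\,dQ\Big).
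\end{equation}
Up to units, this is the problem on generalized curves of \cite[Section 5]{H}, written for translation invariant data and configurations. Given $Q\in\mathcal Q(\gamma)$, write
\[
\mb_v=\int\rho_v\,dQ,\qquad\tau_v=g_v(\mb_v).
\]
We call $Q$ an \emph{equilibrium} if $Q$-almost every $\rho$ minimizes $\tau\cdot\rho$ among the trips with the same displacement modulo $\ZZ^d$. If all $\mb_v$ are positive, so are all $\tau_v$, and we define
\[
P=\operatorname{Conv}\{v/\tau_v:v\in V\},\qquad V_F=\{v\in V:v/\tau_v\in F\}
\]
for each facet $F$ of the polytope $P$.

\begin{hyp}[nondegeneracy]\label{hnd}
There is an equilibrium $Q$ such that $\mb_v>0$ for all $v$ and, for each facet $F$, $Q\{\rho:\rho_v>0\text{ for all }v\in V_F\}>0$.
\end{hyp}

\begin{hyp}\label{hiid}
The variables $\eta(x,v)$, $x\in\ZZ^d$, $v\in V_+$, are i.i.d., centered and not almost surely zero.
\end{hyp}

We fix $Q$ as in Assumption \ref{hnd}. The letters $c,C$ denote positive constants which may depend on $V$, the $g_v$, $Q$ and the law in Assumption \ref{hiid}, but not on $n$ or $\sigma$.

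Let $a_F\in\RR^d$ satisfy $a_F\cdot z=1$ on $F$. Thus $a_F\cdot v\le\tau_v$, with equality exactly for $v\in V_F$. The gauge of $P$ is
\[
\|z\|_P=\max_Fa_F\cdot z=\min\Big\{\tau\cdot\rho:\rho\in\RR_+^V,\ \sum_v\rho_vv=z\Big\}.
\]
With $d_P(z)=\min_{y\in\ZZ^d}\|z+y\|_P$, the equilibrium condition gives
\begin{equation}\label{eqm}
\tau\cdot\mb=\int d_P\,d\gamma.
\end{equation}
The mean $m'$ of any element of $\mathcal Q(\gamma)$ therefore satisfies $\tau\cdot m'\ge\tau\cdot\mb$. By strict convexity, $\overline\Ec=\sum_vG_v(\mb_v)$ and $\mb$ is the only optimal mean in \eqref{Ebar}. By symmetry it follows that $\mb_{-v}=\mb_v$. Finally, a minimizing trip is supported in some $V_F$. Since all $\mb_v$ are positive, every direction belongs to some $V_F$.

\begin{Rem}\label{symm}
Assumption \ref{hnd} holds, with $P$ a multiple of $\operatorname{Conv}V$, if $\gamma$ is uniform, the $g_v$ are all equal, and a group of automorphisms of $\ZZ^d$ permutes $V$ transitively. Indeed, choose measurably for each $z$ a trip that is optimal for $\tau\equiv1$. When $z$ is small and interior to the cone over $F$, choose it positive on $V_F$. Then average the law of this trip over the group. The resulting $\mb_v$, hence $\tau_v$, does not depend on $v$.
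\end{Rem}

\subsection{The dimension $D$ of a network}

\begin{defi}
A \emph{chain} is a finite sequence of directions in which any two consecutive terms belong to a common $V_F$. A subgroup $\Gamma$ of $\ZZ^d$ is \emph{separating} if there is $v\in V\setminus\Gamma$ such that every chain from $v$ to $-v$ has a term in $\Gamma$. We denote by $D$ the least rank of a separating subgroup, with $D=\infty$ if there is none.
\end{defi}

A linear hyperplane is a \emph{wall} if no $V_F$ has elements strictly on both sides of it.

\begin{lemme}\label{geo}
Let $W$ be a linear hyperplane and $v\in V$.
\begin{enumerate}
\item If $v\in W$, or if $W$ is not a wall, some chain from $v$ to $-v$ has no interior term in $W$.
\item If $v\notin W$ and $b\in V\cap W$, some chain from $v$ to $-v$ has $b$ as its only term in $W$.
\item If $W$ is a wall, then $V\cap W$ spans $W$ and generates a separating subgroup.
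\end{enumerate}
Consequently $D\in\{d-1,d,\infty\}$, and $D=d-1$ if and only if there is a wall. If $d=2$ then $D=1$.
\end{lemme}

\begin{proof}
Write $W=\ker\ell$ and $V^{>}=V\cap\{\ell>0\}$, $V^{<}=V\cap\{\ell<0\}$. Each element of $V^{>}$ shares a facet with a vertex of $P$ at which $\ell>0$. From such a vertex, an edge path along which $\ell$ increases leads to the face where $\ell$ is maximal, and the graph of that face is connected. Hence any two elements of $V^{>}$ are joined by a chain in $V^{>}$. The same holds for $V^{<}$.

If $b\in V\cap W$, there are points of $\partial P\cap\{\ell>0\}$ arbitrarily close to $b/\tau_b$. So $b$ shares a facet with an element of $V^{>}$, and likewise with an element of $V^{<}$. Statements 1 and 2 follow.

If $W$ is a wall, write $z\in W$ as a nonnegative combination of the elements of some $V_F$. Since $\ell$ does not change sign on $V_F$, only directions in $W$ contribute. Moreover, a chain from $V^{>}$ to $V^{<}$ must meet $W$. This proves 3.

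Suppose that a separating subgroup $\Gamma$ lies in a hyperplane $W$. By 1, $W$ is a wall and does not contain the separated direction. By 2, $V\cap W\subset\Gamma$, so $\Gamma$ has rank $d-1$. Finally, if $d=2$, the line through $0$ and a vertex of $P$ is a wall.
\end{proof}

Here are some examples in the setting of Remark \ref{symm}. For the cartesian lattice, the coordinate hyperplanes are walls, so $D=d-1$. For the face-centered cubic lattice, $P$ is a cuboctahedron and $\{z_1+z_2+z_3=0\}$ is a wall, so $D=2$. For the body-centered cubic lattice, $V=\{\pm1\}^3$ and $P$ is a cube, so two directions share a facet unless they are opposite. Each $v$ is a sum of three directions other than $\pm v$. If $v\notin\Gamma$, one of the three, say $w$, is outside $\Gamma$, and $(v,w,-v)$ is a chain. Thus $D=\infty$.

\subsection{The error of the averaged model}

Define
\[
\Delta_-(\sigma)=\liminf_{n\to\infty}\EE\,\Ec_n-\overline\Ec,\qquad
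\Delta_+(\sigma)=\limsup_{n\to\infty}\EE\,\Ec_n-\overline\Ec.
\]

\begin{theo}\label{main}
Under Assumptions \ref{hg}--\ref{hiid}, $\Delta_-(\sigma)>0$ for every $\sigma\in(0,1)$. Moreover, there are $c,C,\sigma_0>0$ such that for $0<\sigma\le\sigma_0$,
\[
\begin{array}{rcll}
c\sigma^4&\le\Delta_-\le\Delta_+\le&C\sigma^4&\text{if }D=1,\\[2pt]
\exp(-C\sigma^{-4/3})&\le\Delta_-\le\Delta_+\le&\exp(-c\sigma^{-4/3})&\text{if }D=2,\\[2pt]
\exp(-C\sigma^{-D})&\le\Delta_-\le\Delta_+\le&\exp(-c\sigma^{-D})&\text{if }3\le D<\infty,\\[2pt]
0&<\Delta_-\le\Delta_+\le&\exp(-e^{c/\sigma})&\text{if }D=\infty.
\end{array}
\]
\end{theo}

For instance, the square lattice with uniform $\gamma_n$ and $g_v(s)=4s$ is the model of \cite{A} with cost factors $1/\kappa$ and without the upper bound on flows. Its normalized expected cost is asymptotically $\frac18+\Theta(\sigma^4)$.

The theorem also shows that the fluctuations of capacity, which are of order $\sigma$, almost disappear from the traveling times.

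\begin{coro}\label{cor}
Under Assumptions \ref{hg}--\ref{hiid} and for $\sigma\le1/2$, the equilibrium traveling times $t_n$ satisfy
\[
\limsup_{n\to\infty}\ \EE\ n^{-d}\sum_{(x,v)}\min\big(1,|t_n(x,v)-\tau_v|^2\big)\le C\Delta_+(\sigma).
\]
\end{coro}

\begin{proof}
Let $R_v(s)=G_v(s)-\tau_vs+H_v(\tau_v)$. This convex function has minimum $0$ at $\mb_v$ and $R_v''(\mb_v)>0$. Hence $R_v(s)\ge c\min(1,|g_v(s)-\tau_v|^2)$. At the equilibrium $m$,
\[
\Ec_n=n^{-d}\sum_{(x,v)}\big(\kappa R_v(m/\kappa)+\tau_vm-\kappa H_v(\tau_v)\big).
\]
Admissibility gives $n^{-d}\sum\tau_vm\ge\sum_z\gamma_n(z)d_P(z/n)$, which tends to $\tau\cdot\mb$ by \eqref{eqm}. We conclude by taking expectations, since $\tau\cdot\mb-\sum_vH_v(\tau_v)=\overline\Ec$.
\end{proof}

\section{Proof of the theorem}

We work on a probability space with a measure preserving action $(\theta_x)$ of $\ZZ^d$. A random field $f$ is \emph{stationary} if $f(x)=f(0)\circ\theta_x$. We then write $\|f\|_2$ and $\|f\|_\infty$ for the norms of the random variable $f(0)$. We put
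\[
\nabla_vf(x)=f(x+v)-f(x),\qquad\partial_vf(x)=f(x)-f(x-v).
\]
For a finite set $A\subset\ZZ^\nu$, $|\partial A|$ is the number of nearest neighbor edges with exactly one end in $A$. A \emph{random tiling} is the tiling by cubes of a given side, shifted by an independent uniform vector.

We shall use the following two results.

\medskip
\noindent\textbf{Lattice animals} (\cite[Theorem 1.6]{DW}). \emph{Let $(\xi_y)_{y\in\ZZ^2}$ be independent standard Gaussian variables. Let $S_N$ be the maximum of $\sum_{y\in A}\xi_y/|\partial A|$ over the connected sets $A\subset[-N,N]^2\cap\ZZ^2$ containing $0$. Then, for $N\ge3$,}
\begin{equation}\label{animal}
c(\log N)^{3/4}\le\EE S_N\le C(\log N)^{3/4}.
\end{equation}

\noindent\textbf{Ornstein's non-inequality} (\cite{O}, in the vectorial form of \cite{KK}). \emph{Let $A_1,A_2$ be linear maps from the $d\times d$ matrices to finite-dimensional spaces. If $\|A_2\nabla w\|_{L^1}\le C\|A_1\nabla w\|_{L^1}$ for all $w\in C_c^\infty(\RR^d,\RR^d)$, then $\ker A_1\subset\ker A_2$.}

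\subsection{The lower bounds}

As in \cite{BC,H}, we use the dual problem, whose unknown is a metric. We perturb the constant metric $\tau$ with one potential for each facet. The next lemma does not use independence.

\begin{lemme}\label{dual}
There is $\delta_1>0$ with the following property. Let $\eta$ be stationary and centered, and let $(u_F)$ be real stationary fields with $\|u_F\|_\infty\le\delta_1$. Set
\[
\vp(x,v)=\max\{\nabla_vu_F(x):F\text{ such that }v\in V_F\}.
\]
Then
\begin{equation}\label{low}
\Delta_-\ge-\sum_v\mb_v\,\EE[\kappa(0,v)\vp(0,v)]-C\sum_v\EE\,\vp(0,v)^2.
\end{equation}
In particular $\Delta_-\ge0$.
\end{lemme}

\begin{proof}
Near $\tau_v$, the function $H_v$ is $C^2$, and $H_v'(\tau_v)=\mb_v$. Choose $\delta_1$ such that
\[
H_v(\tau_v+s)\le H_v(\tau_v)+\mb_vs+Cs^2\quad\text{for }|s|\le2\delta_1,
\]
and such that $\tau_v-a_F\cdot v\ge4\delta_1$ whenever $v\notin V_F$.

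Restrict the $u_F$ to $\{0,\dots,n-1\}^d$ and view them as functions on the torus. This changes $\vp$ on $O(n^{d-1})$ arcs only. The metric $t=\tau+\vp$ satisfies
\[
t(x,v)\ge a_F\cdot v+\nabla_vu_F(x)
\]
for all arcs and all facets. Indeed, this follows from the definition of $\vp$ if $v\in V_F$, and from the choice of $\delta_1$ otherwise. Sum along a path from $x$ to $x+z$ and maximize over $F$. We find that the $t$-length of the path is at least $n\,d_P(z/n)-2\delta_1$. By \eqref{eqm}, every admissible $m$ satisfies $n^{-d}\sum tm\ge\tau\cdot\mb-o(1)$.

It remains to sum Young's inequality $\kappa G_v(m/\kappa)\ge tm-\kappa H_v(t)$ over the arcs and to take expectations.
\end{proof}

\begin{lemme}\label{pos}
One has $\Delta_-(\sigma)>0$ for every $\sigma\in(0,1)$.
\end{lemme}

\begin{proof}
For $w\in C_c^\infty((0,1)^d,\RR^d)$, write $\nabla w=\lambda I+E$ with $\lambda=\frac1d\operatorname{div}w$. Note that $\int\lambda=0$. By Ornstein's non-inequality and scaling, we can choose $w$ with $\lambda\not\equiv0$ and $\|E\|_{L^1}/\|\lambda\|_{L^1}$ as small as we wish.

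Take a random tiling of $\ZZ^d$ by cubes $\Lambda=x_\Lambda+\{0,\dots,L-1\}^d$, and put $y=(x-x_\Lambda)/L$ for $x\in\Lambda$. Choose $c_*>0$ such that both $\eta\ge c_*$ and $\eta\le-c_*$ have positive probability. Call $\Lambda$ \emph{favorable} if
\[
\eta(x,v)\lambda(y)\le-c_*|\lambda(y)|\quad\text{for all }x\in\Lambda,\ v\in V_+.
\]
This event has positive probability. By \eqref{twoway}, it implies the same inequality for $v\in-V_+$, up to an error $O(1/L)$.

Let $u_F(x)=tL\,a_F\cdot w(y)$ on favorable cubes and $u_F=0$ elsewhere, where $t>0$. For large $L$, $\vp$ vanishes outside the favorable cubes, and on them
\[
|\vp(x,v)-t\tau_v\lambda(y)|\le t\big(C|E(y)|+O(1/L)\big).
\]
Here and above, $O(1/L)$ depends on $w$. So the first term in \eqref{low} is at least
\[
t\,\PP(\Lambda\text{ is favorable})\big(c\sigma\|\lambda\|_{L^1}-C\|E\|_{L^1}-O(1/L)\big).
\]
We choose $w$, and then $L$, to make the last factor positive. The second term in \eqref{low} is $O(t^2)$, so a small $t$ gives the result.
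\end{proof}

Suppose now that $D<\infty$. Let $\Gamma$ be a subgroup of rank $D$ which separates $v_0$ from $-v_0$. Chains that avoid $\Gamma$ divide $V\setminus\Gamma$ into classes. Put $\epsilon_v=1$ on the class of $v_0$, $\epsilon_v=-1$ on the class of $-v_0$, and $\epsilon_v=0$ on the rest of $V$. Since $P=-P$, we have $\epsilon_{-v}=-\epsilon_v$. The function $\epsilon$ is constant on each $V_F\setminus\Gamma$. Call its value $\epsilon_F$, with $\epsilon_F=0$ if this set is empty. For $u_F=\epsilon_F\psi$, with $\psi$ a stationary field, we get
\begin{equation}\label{phi}
\vp(\cdot,v)=\epsilon_v\nabla_v\psi\ \text{ if }v\notin\Gamma,\qquad|\vp(\cdot,v)|\le|\nabla_v\psi|\ \text{ if }v\in\Gamma.
\end{equation}
Define
\[
h(x)=2\sum_v\mb_v\epsilon_v\eta(x,v).
\]
A road in a direction $v\notin\Gamma$ has at most one end in a given coset of $\Gamma$. On each coset, the $h(x)$ are therefore i.i.d., bounded, centered and nonconstant. We identify the cosets with $\ZZ^D$ by means of a basis $b_1,\dots,b_D$ of $\Gamma$. The next lemma bounds $\Delta_-$ from below in terms of a ground state energy of the random field Ising model.

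\begin{lemme}\label{rfim}
There is $C_1$ such that $\Delta_-\ge c\,e_L^2$ for all $L\ge1$, where
\[
e_L=L^{-D}\,\EE\max_{A\subset\{1,\dots,L\}^D}\Big(\sigma\sum_{y\in A}h(y)-C_1|\partial A|\Big).
\]
\end{lemme}

\begin{proof}
We have $\EE\nabla_v\psi=0$. By stationarity and \eqref{twoway},
\[
-\sum_v\mb_v\epsilon_v\EE[\eta(0,v)\nabla_v\psi(0)]
=\sum_v\mb_v\epsilon_v\EE\big[\psi(0)(\eta(0,v)-\eta(0,-v))\big]=\EE[h\psi].
\]
Every $v\in V\cap\Gamma$ is an integer combination of the $b_i$. So for $\|\psi\|_\infty\le\delta_1$, \eqref{low} and \eqref{phi} give
\[
\Delta_-\ge\sigma\EE[h\psi]-C_1\sum_{i=1}^D\EE|\nabla_{b_i}\psi|-C\,\EE\psi^2.
\]
Take independent random tilings of side $L$ of all the cosets. In each tile choose a maximizing set $A$, breaking ties by a fixed rule. Let $\psi=t$ on the union of these sets and $\psi=0$ elsewhere. Then $\Delta_-\ge te_L-Ct^2$. Since $0\le e_L\le C$, we may take $t=ce_L$.
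\end{proof}

We now prove the three quantitative lower bounds.

\textbf{The case $D=1$.} Taking for $A$ either the empty set or the whole interval, we get
\[
Le_L\ge\sigma\,\EE\Big(\sum_{y=1}^Lh(y)\Big)_+-2C_1\ge c\sigma\sqrt L-2C_1.
\]
With $L=\lceil C\sigma^{-2}\rceil$, this gives $e_L\ge c\sigma^2$.

\textbf{The case $3\le D<\infty$.} With probability at least $\exp(-CL^D)$, we have $h\ge c$ on the whole cube. For $L=\lceil C/\sigma\rceil$, the maximum is then at least $c\sigma L^D-2DC_1L^{D-1}\ge1$. Hence $e_L\ge\exp(-C\sigma^{-D})$.

\textbf{The case $D=2$.} Let $L=(2N+1)N^2$ and cut the square into $(2N+1)^2$ blocks of side $N^2$. Let $Y_i$ be the sum of $h$ over the block $i$, normalized to have variance $1$. By the mean central limit theorem \cite{E}, a normalized sum of $k$ bounded i.i.d. variables is at $1$-Wasserstein distance $O(k^{-1/2})$ from a standard Gaussian. So we can couple the $Y_i$ with independent standard Gaussians $\xi_i$ in such a way that $\sum_i\EE|Y_i-\xi_i|\le C$.

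Let $R$ be the maximum of $\sum_Ah/|\partial A|$ over the nonempty subsets of the square. If $A$ is the union of the blocks indexed by $A'$, then $|\partial A|=N^2|\partial A'|$ and $\sum_Ah=N^2\|h\|_2\sum_{A'}Y_i$. Therefore
\[
R\ge\|h\|_2\Big(S_N-\sum_i|Y_i-\xi_i|\Big),\qquad\EE R\ge c(\log N)^{3/4}-C
\]
by \eqref{animal}. The maximum in Lemma \ref{rfim} is at least $(\sigma R-C_1)_+$. With $N=\lceil\exp(C\sigma^{-4/3})\rceil$ we obtain $e_L\ge L^{-2}$, as required.

\subsection{From circulations to traffic}

We turn to the upper bounds. From now on the action $(\theta_x)$ is ergodic. In this subsection $\eta$ need only be stationary and centered.

\begin{defi}
An \emph{$F$-circulation} is a bounded stationary field $J$ on $\ZZ^d\times V$ which vanishes for $v\notin V_F$ and satisfies
\[
\EE J(0,v)=0\ \text{ for all }v,\qquad\sum_v\partial_vJ(\cdot,v)=0.
\]
\end{defi}

We show that small circulations can be added to the traffic without changing the transport plan. Put $z_F=\sum_{v\in V_F}v$.

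\begin{lemme}\label{leg}
Let $J$ be a real $F$-circulation with $|J|\le1/2$, let $\mu=\mathbf 1_{V_F}+J$ and let $\beta\in(0,1)$. For some integer $T$, one can send in a stationary way a unit mass from each $x\in\ZZ^d$ to $x+Tz_F$, along paths of at most $CT$ arcs, with arc-masses $\ell$ such that
\[
\ell\le CT,\qquad\EE|\ell(0,v)/T-\mu(0,v)|\le C\beta\quad\text{for all }v.
\]
The constant $C$ does not depend on $J$ or $\beta$.
\end{lemme}

\begin{proof}
Let $N=3|V|$. Consider the random walk which moves from $x$ to $x+v$ with probability $(\mu(x,v)+\beta)/N$, for $v\in V$, and otherwise stays at $x$. Since $\sum_v\partial_v\mu(\cdot,v)=0$, its transition matrix is doubly stochastic. Start a unit mass at every node and run $NT$ steps. At each time every node holds a unit mass. Hence the total mass that uses $(x,v)$ is $T(\mu(x,v)+\beta)$.

The environment seen from the walker is a Markov chain with invariant law $\PP$ (see \cite{K}). It is ergodic: all jumps have positive probability and $V$ generates $\ZZ^d$, so an invariant event is invariant under every $\theta_x$. The displacement of the walker is the sum of its local drifts and of a martingale with bounded increments. The mean drift is $z_F/N$, because $\sum_{v\in V}v=0$. By Birkhoff's theorem, the endpoint $Y$ of the walk started at $x$ and the target $x'=x+Tz_F$ satisfy
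\[
\PP(|Y-x'|_\infty>\beta T)\le\beta
\]
for some $T\ge1/\beta$. This probability is over both the walk and the environment.

We correct the endpoints by going through a random intermediate node, as in \cite{VB}. Fix for each $y$ a path from $0$ to $y$ with at most $C|y|$ arcs; we use translates of these paths. Put $R=\lceil\beta T\rceil$ if $|Y-x'|_\infty\le\beta T$. Otherwise put $R=C_0T$, where the integer $C_0$ is such that $|Y-x'|_\infty\le C_0T$ always holds. The walker goes from $Y$ to a uniform node of $x'+[-R,R]^d$, and then to $x'$.

Each node is the endpoint of a unit mass and the target of a unit mass. So, for each of the two values of $R$, each of the two stages moves at most $(2R+1)^{-d}$ from one given node to another, and nothing over distances greater than $2R$. Comparing with the translation invariant traffic that attains these bounds, we see that this puts a mass at most $CR$ on every arc.

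The first value of $R$ thus contributes at most $C\beta T$ to $\ell$. The second contributes at most $CT$. By stationarity, its expected contribution is bounded by the expected number of arcs it uses per starting node, which is at most $C\beta T$.
\end{proof}

\begin{lemme}\label{primal}
There is $\delta_0>0$ with the following property. Let $\sigma\le1/2$, and for each facet $F$ let $J_F$ be a real $F$-circulation with $|J_F|\le\delta_0$. Then
\[
\Delta_+\le C\sum_v\EE\,r(0,v)^2,\qquad\text{where}\quad r(x,v)=\sigma\mb_v\eta(x,v)-\sum_FJ_F(x,v).
\]
\end{lemme}

\begin{proof}
Let $\lambda_F(\rho)$ be $\min_{v\in V_F}\rho_v$ divided by the number of facets. Then $\rho'=\rho-\sum_F\lambda_F(\rho)\mathbf 1_{V_F}$ is nonnegative. By Assumption \ref{hnd}, $\overline\lambda_F=\int\lambda_F\,dQ>0$. Put $\delta_0=\frac12\min_F\overline\lambda_F$.

Fix $\beta$, and let $T_F,\ell_F$ be given by Lemma \ref{leg} for $J_F/\overline\lambda_F$. On the torus, an \emph{$F$-leg} is a move from a node $x$ to $x+T_Fz_F$. It follows the paths of Lemma \ref{leg} if $x$ is at distance more than $CT_F$ from the boundary of $[0,n)^d$, and a translate of one fixed path of at most $CT_F$ arcs otherwise.

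By Assumption \ref{hgam}, we can couple $\rho\sim Q$ and $z\sim\gamma_n$ so that the mean distance between $z/n$ and $\sum\rho_vv$ in $\RR^d/\ZZ^d$ tends to $0$. A user starting at $x$ draws $(\rho,z)$ and travels in three stages:
\begin{enumerate}
\item for each facet $F$, $\lfloor n\lambda_F(\rho)/T_F\rfloor$ successive $F$-legs;
\item for each direction $v$, $\lfloor n\rho'_v\rfloor$ arcs in direction $v$;
\item a path with fewest arcs to $x+z$, chosen in a translation invariant way.
\end{enumerate}
The last stage uses $o(n)$ arcs on average. The displacements do not depend on $x$, so every leg and every stage starts from a uniform distribution. The resulting admissible arc-masses are
\[
m(x,v)=\sum_F\overline\lambda_F\frac{\ell_F(x,v)}{T_F}+\mb_v-\sum_{F:\,v\in V_F}\overline\lambda_F+o(1),
\]
except on $O(n^{d-1})$ arcs. For large $n$, they are bounded everywhere by a constant independent of $\beta$.

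On the non-exceptional arcs, $m$ is within $C\beta+o(1)$ in $L^1(\PP)$ of
\[
\mb_v+\sum_FJ_F=\kappa\mb_v-r\in[\mb_v/2,\,3\mb_v/2].
\]
Since $G_v$ is locally Lipschitz and $\kappa\ge1/2$, letting $n\to\infty$ and then $\beta\to0$ gives
\[
\limsup_n\EE\,\Ec_n\le\sum_v\EE\big[\kappa G_v(\mb_v-r/\kappa)\big]\le\sum_v\EE\big[\kappa G_v(\mb_v)-\tau_vr+Cr^2\big].
\]
We conclude with $\EE\kappa=1$ and $\EE r=0$.
\end{proof}

Fix $v\in V_+$. The \emph{two-way load} of a field $f$ on $\ZZ^d$ is the field on arcs equal to $f(x)$ on both $(x,v)$ and $(x+v,-v)$, and to $0$ in the other directions. For a bounded stationary complex field $f$, let
\[
\tn f=\inf\Big\{\max_F\|J_F\|_\infty:\ \sum_FJ_F\text{ is the two-way load of }f-\EE f\Big\},
\]
where each $J_F$ is a complex $F$-circulation and $\inf\emptyset=\infty$. This quantity is subadditive and homogeneous, and $\tn{\operatorname{Re}f}\le\tn f$.

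Put $\delta=\delta_0/\sum_{w\in V}\mb_w$. Taking real parts, subtracting means and summing over $V_+$, we deduce from Lemma \ref{primal} the following criterion:
\begin{equation}\label{crit}
\begin{gathered}
\text{if for each }v\in V_+\text{ one has }\ \sigma\eta(\cdot,v)=f+r\ \text{ with }\ \tn f\le\delta,\ \|r\|_2\le\varrho,\\
\text{then }\Delta_+\le C\varrho^2.
\end{gathered}
\end{equation}

The next lemma is the general form of the exchange described in the introduction.

\begin{lemme}\label{chain}
Let $v=w_0,\dots,w_q=-v$ be a chain. Let $f,f_1,\dots,f_{q-1}$ be bounded stationary fields with $\partial_{w_i}f_i=\partial_vf$. Then $\tn f\le4q\max(\|f\|_\infty,\max_i\|f_i\|_\infty)$.
\end{lemme}

\begin{proof}
Set $f_0=f$ and $f_q=-f(\cdot-v)$, so that $\partial_{w_i}f_i=\partial_vf$ for $0\le i\le q$. Subtract from each $f_i$ its mean. The field that puts $f_{i-1}$ in direction $w_{i-1}$ and $-f_i$ in direction $w_i$ is a circulation for a facet containing these two directions. The sum of these $q$ fields telescopes to the two-way load of $f-\EE f$.
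\end{proof}

We only use chains without repetitions, so that $q\le|V|$.

\subsection{Bounded approximate solutions of the divergence equation}

We need a dyadic decomposition of the frequency torus $(\RR/2\pi\ZZ)^\nu$, for $\nu=d$ and $\nu=d-1$. For a function $a(k)=\sum_y\alpha_ye^{-ik\cdot y}$, let
\[
T_af(x)=\sum_y\alpha_yf(x-y),\qquad\|a\|_A=\sum_y|\alpha_y|.
\]
On stationary fields, $T_a$ has norm at most $\|a\|_A$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Note that $\partial_w=T_{p_w}$ with $p_w(k)=1-e^{-ik\cdot w}$.

Let $Z$ be a nonempty finite subset of the frequency torus and let $c_1>0$ be small. We take a Whitney partition of unity $(\chi_B)$ of the complement of $Z$. Each $\chi_B$ is supported in a ball $B$ of radius $c_12^{-j}$, where $j=j(B)\ge0$ is the \emph{generation} of $B$. The center $k_B$ satisfies $2^{-j}\le\dist(k_B,Z)\le C2^{-j}$, and each generation has at most $C$ balls.

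We say that a function has \emph{size $M$ on $B$} if its derivatives of each order $l\le\nu+1$, including $l=0$, are bounded on $B$ by $M2^{jl}$. The $\chi_B$ have size $C$, and sizes multiply up to a constant. If $a$ has size $M$ on $B$, integration by parts bounds the coefficients of $\chi_Ba$ by $CM2^{-j\nu}(1+2^{-j}|y|)^{-\nu-1}$. Hence
\begin{equation}\label{wiener}
\|\chi_Ba\|_A\le CM.
\end{equation}
The function $p_w$ has size $C\max(2^{-j},\sup_B|p_w|)$. If $\inf_B|p_w|\ge c2^{-j}$, then $1/p_w$ has size $C/\inf_B|p_w|$.

We also fix bump functions $\widetilde\chi_B$, equal to $1$ on $B$ and supported in the doubled ball. Their coefficients have $\ell^1$ norm at most $C$ and $\ell^2$ norm at most $C2^{-j\nu/2}$. Finally, if $h$ is an i.i.d. centered bounded field, then $\sum_BT_{\chi_B}h=h$ in the norm $\|\cdot\|_2$, by Parseval's identity.

We shall truncate the dyadic pieces at heights given by the next lemma. (A nonlinear modification of dyadic pieces was used by Bourgain and Brezis \cite{BB} to find bounded solutions of the divergence equation; ours is much simpler.)

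\begin{lemme}\label{trunc}
Let $M,s>0$. Consider the sums $X=\sum\alpha_y\zeta_y$, where the $\zeta_y\in[-1,1]$ are independent and centered, and the $\alpha_y\in\mathbb C$ satisfy $\sum|\alpha_y|\le M$ and $\sum|\alpha_y|^2\le s^22^{-j\nu}$. Let $\varepsilon_j(t)$ be the supremum of $\|X\mathbf 1_{|X|>t}\|_{L^2(\PP)}$ over these sums.
\begin{enumerate}
\item There are $t_j\ge0$ with $\sum_{j\ge0}2^jt_j\le1$ and
\[
\sum_{j\ge0}\varepsilon_j(t_j)\le
\begin{cases}Cs^2&\text{if }\nu=1,\\ CsM&\text{if }\nu=2,\\ Cs\exp(-cM^{2-\nu}s^{-2})&\text{if }\nu\ge3.\end{cases}
\]
\item If $s=M\le1/8$, there are $t_j\ge0$ with $\sum_{j\ge0}t_j\le1$ and
\[
\sum_{j\ge0}\varepsilon_j(t_j)\le C\exp(-c\,2^{1/(2M)}).
\]
\end{enumerate}
\end{lemme}

\begin{proof}
Clearly $\varepsilon_j(t)=0$ for $t\ge M$. By Hoeffding's inequality,
\begin{equation}\label{hoef}
\varepsilon_j(t)\le Cs2^{-j\nu/2}\exp(-ct^22^{j\nu}/s^2).
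\end{equation}

If $\nu=1$, let $L=s^{-2}$. Take $t_j=\frac172^{-j}(2^j/L)^{1/4}$ for $2^j\le L$, and $t_j=0$ otherwise. With $y_j=(L/2^j)^{1/2}$, the right side of \eqref{hoef} is at most $Cs^2y_je^{-cy_j}$ in both cases. The sum over $j$ is at most $Cs^2$.

If $\nu\ge2$, let $L=1/(9M)$ and $t_j=M\min(1,(L/2^j)^{5/4})$. Then $\sum2^jt_j\le9ML=1$, and $\varepsilon_j(t_j)=0$ unless $2^j>L$. For $\nu=2$, the sum is at most $Cs/L$. For $\nu\ge3$ and $2^j>L$, we use $t_j^22^{j\nu}\ge M^2L^\nu=cM^{2-\nu}$.

For statement 2, let $j_0=\lfloor1/(2M)\rfloor$ and $t_j=M\min(1,2^{(j_0-j)/2})$. Then $\sum t_j\le M(j_0+4)\le1$, and $t_j^22^{j\nu}/s^2\ge2^{j_0}$ for $j>j_0$.
\end{proof}

\begin{lemme}\label{layer}
Let $h(y)=\sum_l\alpha_l\zeta_{y,l}$ for $y\in\ZZ^\nu$. Here the $\zeta_{y,l}\in[-1,1]$ are i.i.d. and centered, and the $\alpha_l$ are real with $\sum|\alpha_l|\le M$ and $\sum\alpha_l^2\le s^2\le1$. There are fields $\Phi_1,\dots,\Phi_\nu:\ZZ^\nu\to[-1,1]$, which are measurable and translation equivariant functions of $h$, such that
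\[
\Big\|h-\sum_{i=1}^\nu\partial_{e_i}\Phi_i\Big\|_2\le
\begin{cases}Cs^2&\text{if }\nu=1,\\ C\exp(-cs^{-4/3})&\text{if }\nu=2,\\ C\exp(-cM^{2-\nu}s^{-2})&\text{if }\nu\ge3.\end{cases}
\]
\end{lemme}

\begin{proof}
\textbf{The case $\nu\ne2$.} Use the partition with $Z=\{0\}$. For each $B$, there is $i=i(B)$ such that $|p_{e_i}|\ge c2^{-j}$ on $B$. Put $X_B=T_{\widetilde\chi_B}h$ and
\[
\Phi_i=\operatorname{Re}\sum_{B:\,i(B)=i}T_{\chi_B/p_{e_i}}\big(X_B\mathbf 1_{|X_B|\le t_j}\big).
\]
By \eqref{wiener}, $|\Phi_i|\le C_2\sum_j2^jt_j$ for some constant $C_2$. The error is the real part of $\sum_BT_{\chi_B}(X_B\mathbf 1_{|X_B|>t_j})$. We choose the heights by applying Lemma \ref{trunc} to $C_2X_B$, with parameters $CM$ and $Cs$.

\textbf{The case $\nu=2$.} We may assume that $s$ is small, since otherwise $\Phi=0$ will do. Let $\Lambda$ be a square of side $L=\lceil\exp(c_2s^{-4/3})\rceil$, with $c_2$ small, and set
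\[
S(h)=\max_{\emptyset\ne A\subset\Lambda}\frac{|\sum_Ah|}{|\partial A|}.
\]
The maximum is attained at a connected set, because $|\partial A|$ is additive over components. Since $|A|\le|\partial A|^2$, the variable $S_N$ in \eqref{animal} is a $1$-Lipschitz function of the Gaussian field $\xi$. Gaussian concentration, with a union bound over a sign and a point of $A$, gives
\[
\PP\big(S(\xi)>C(\log L)^{3/4}+u\big)\le2L^2e^{-u^2/2}\qquad(u>0).
\]
In the convex order, a centered variable in $[-1,1]$ is dominated by a random sign, hence by $\sqrt{\pi/2}$ times a standard Gaussian. Since $S$ is convex, we obtain for $c_2$ small enough
\[
\PP(S(h)>1)\le2\,\EE\big(S(h)-\tfrac12\big)_+\le2\,\EE\big(s\sqrt{\pi/2}\,S(\xi)-\tfrac12\big)_+\le Ce^{-c/s^2}.
\]

Tile $\ZZ^2$ by translates of $\Lambda$. Consider a tile where $S(h)\le1$. By the max-flow min-cut theorem, there is a flow on the edges meeting the tile which is bounded by $1$ and has divergence $h$ in the tile. Take the one of least Euclidean norm, and keep it only on the edges with both ends in the tile. On all remaining edges of $\ZZ^2$ take the zero flow. Let $\Phi_i(y)$ be the flow from $y$ to $y+e_i$.

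In a tile with $S(h)\le1$, the error vanishes at interior nodes and is at most $2$ at boundary nodes. In the other tiles it equals $h$, and $\EE h^4\le C$. By the Cauchy--Schwarz inequality, the mean square error averaged over a tile is at most $C/L+Ce^{-c/s^2}$. Finally, we average $\Phi$ over the $L^2$ shifts of the tiling. This makes it equivariant, and preserves the bounds by convexity.
\end{proof}

\subsection{The upper bounds}

Fix $v\in V_+$ and write $\zeta=\eta(\cdot,v)$. We verify \eqref{crit} by treating each ball of frequencies separately.

\textbf{Step 1: regular and singular balls.} Choose $K\ge1$ such that $K\ZZ^d$ lies in every subgroup of rank $d$ generated by elements of $V$. Let $Z$ be the image of $(2\pi/K)\ZZ^d$ in the frequency torus. If $w_1,\dots,w_d\in V$ are linearly independent, then
\begin{equation}\label{transv}
\max_i|p_{w_i}(k)|\ge c_0\dist(k,Z).
\end{equation}
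Indeed, $k$ is within $C\max_i|p_{w_i}(k)|$ of a point $k'$ with $k'\cdot w_i\in2\pi\ZZ$ for all $i$, and such a point belongs to $Z$.

Take the partition associated with $Z$ and set
\[
V_B=\{w\in V:|p_w(k_B)|<c_02^{-j}\}.
\]
If $c_1$ is small enough, then on $B$ we have
\begin{equation}\label{sizes}
|p_w|\le2c_02^{-j}\ \text{ for }w\in V_B,\qquad|p_w|\ge\tfrac12c_02^{-j}\ \text{ for }w\notin V_B.
\end{equation}
Call $B$ \emph{regular} if some chain from $v$ to $-v$ has no interior term in $V_B$, and \emph{singular} otherwise.

By \eqref{transv}, $V_B$ lies in a hyperplane $W$. If $B$ is singular, Lemma \ref{geo} shows that $W$ is a wall, that $v\notin W$ and that $V\cap W=V_B$. In particular, singular balls occur only when $D=d-1$.

\textbf{Step 2: three estimates.} Let $\Phi$ be a bounded stationary field. We claim that
\begin{align}
\tn{T_{\chi_B}\Phi}&\le C2^j\|\Phi\|_\infty&&\text{if $B$ is regular},\label{reg}\\
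\tn{T_{\chi_B}\partial_b\Phi}&\le C\|\Phi\|_\infty&&\text{if $B$ is singular and }b\in V_B,\label{sing}\\
\tn{T_{\chi_B}\Phi}&\le C\|\Phi\|_\infty&&\text{for every $B$, if }D=\infty.\label{rigid}
\end{align}

For \eqref{reg}, take a chain whose interior terms avoid $V_B$, and apply Lemma \ref{chain} with
\begin{equation}\label{fi}
f_i=T_{\chi_Bp_v/p_{w_i}}\Phi.
\end{equation}
By \eqref{sizes}, $p_v/p_{w_i}$ has size $C2^j$, and we conclude by \eqref{wiener}.

For \eqref{sing}, take a chain whose only term in $W$ is $b$, and let $f_i=T_{\chi_Bp_vp_b/p_{w_i}}\Phi$. The quotient $p_b/p_{w_i}$ is understood to be $1$ if $w_i=b$. Otherwise it has size $C$, by \eqref{sizes}.

For \eqref{rigid}, all balls are regular, so by \eqref{reg} we may assume that $j$ is large. Let $k_0\in Z$ be the point nearest to $B$. If $p_v(k_0)=0$, then $p_v$ has size $C2^{-j}$ on $B$, and the proof of \eqref{reg} gives \eqref{rigid}. Otherwise $v$ is outside the subgroup $\{x:e^{ik_0\cdot x}=1\}$. This subgroup is not separating, so
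\begin{equation}\label{avoid}
\text{some chain from $v$ to $-v$ satisfies }p_{w_i}(k_0)\ne0\text{ for all }i.
\end{equation}
Since $Z$ is finite and $j$ is large, $|p_{w_i}|\ge c$ on $B$. We use \eqref{fi} with this chain.

\textbf{Step 3: the regular balls.} Put $X_B=\sigma T_{\widetilde\chi_B}\zeta$ and write $\sigma T_{\chi_B}\zeta=f_B+r_B$, with
\[
f_B=T_{\chi_B}(X_B\mathbf 1_{|X_B|\le t_j}),\qquad r_B=T_{\chi_B}(X_B\mathbf 1_{|X_B|>t_j}).
\]
We choose the heights by applying Lemma \ref{trunc} to a large constant multiple of $X_B$, with $\nu=d$ and $M=s=C\sigma$. If $D<\infty$ we use statement 1 and \eqref{reg}. If $D=\infty$ we use statement 2 and \eqref{rigid}. Summing over the regular balls, we get $\sum\tn{f_B}\le\delta/2$ and, for small $\sigma$,
\begin{equation}\label{resreg}
\sum\|r_B\|_2\le
\begin{cases}C\sigma^2&\text{if }d=2,\\ C\exp(-c\sigma^{-d})&\text{if }d\ge3,\ D<\infty,\\ C\exp(-e^{c/\sigma})&\text{if }D=\infty.\end{cases}
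\end{equation}

\textbf{Step 4: the singular balls.} Here $D=d-1$. Let $B$ be singular. Choose a basis $b_1,\dots,b_D\in V_B$ of the wall $W$, and let $\Gamma$ be the group it generates. We smooth $\zeta$ in the direction $v$ only. This reduces its variance but keeps its independence along $W$.

On $B$, the number $Kk\cdot v$ is within $C2^{-j}$ of $2\pi\ZZ$. Let $\omega$ be an even bump function at scale $2^{-j}$ on $\RR/2\pi\ZZ$ such that $\omega(Kk\cdot v)=1$ on $B$; for small $j$ we take $\omega\equiv1$. Its Fourier coefficients $\alpha_l$ are real, with $\sum|\alpha_l|\le C$ and $\sum\alpha_l^2\le C2^{-j}$. Set
\[
h(x)=\sigma\sum_{l\in\ZZ}\alpha_l\,\zeta(x-lKv),\qquad\text{so that}\quad T_{\chi_B}h=\sigma T_{\chi_B}\zeta.
\]

Since $v\notin W$, the sets $x+\ZZ v$ are disjoint when $x$ runs through a coset of $\Gamma$. So Lemma \ref{layer} applies on each coset, with $\nu=D$. We apply it to $h/\delta^{(j)}$, where $\delta^{(j)}=c_32^{-j/(2d)}$ and $c_3$ is a small constant. The parameters are
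\[
M=C\sigma/\delta^{(j)},\qquad s=C\sigma2^{-j/2}/\delta^{(j)}.
\]
For small $\sigma$ they satisfy, uniformly in $j$,
\[
s\le C\sigma\le1,\qquad M^{2-D}s^{-2}=c\,(\delta^{(j)})^D2^j\sigma^{-D}\ge c\sigma^{-D}.
\]
By equivariance, the fields obtained on the different cosets form stationary fields on $\ZZ^d$. Multiplying them by $\delta^{(j)}$, we get $h=\sum_i\partial_{b_i}\Phi_i+h'$ with $|\Phi_i|\le\delta^{(j)}$, and with $\|h'\|_2$ at most $\delta^{(j)}$ times the bound in Lemma \ref{layer}.

Put $f_B=\sum_iT_{\chi_B}\partial_{b_i}\Phi_i$ and $r_B=T_{\chi_B}h'$. By \eqref{sing}, $\tn{f_B}\le C\delta^{(j)}$ with $C$ independent of $c_3$. We fix $c_3$ so that $\sum\tn{f_B}\le\delta/2$, the sum being over the singular balls. Over the same balls,
\begin{equation}\label{ressing}
\sum\|r_B\|_2\le
\begin{cases}C\sigma^2&\text{if }D=1,\\ C\exp(-c\sigma^{-4/3})&\text{if }D=2,\\ C\exp(-c\sigma^{-D})&\text{if }D\ge3.\end{cases}
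\end{equation}

\textbf{Step 5: conclusion.} Let $f$ be the sum of the $f_B$ over the generations $j\le j_1$. Then $\tn f\le\delta$ and
\[
\|\sigma\zeta-f\|_2\le\sum_B\|r_B\|_2+o(1)\qquad\text{as }j_1\to\infty.
\]
We apply \eqref{crit}, let $j_1\to\infty$, and insert \eqref{resreg} and \eqref{ressing}. This gives the four upper bounds for small $\sigma$, and completes the proof of Theorem \ref{main}. \qed

\begin{Rem}
Condition \eqref{twoway} cannot be dropped. Suppose that the $\eta(x,v)$ are i.i.d. over all arcs, so that opposite arcs are independent. The proof of Lemma \ref{dual} still applies. Take $u_F=t\psi$ for every $F$, with $\psi=\sum_v\mb_v\partial_v\eta(\cdot,v)$. Then \eqref{low} gives $\Delta_-\ge\sigma t\,\EE\psi^2-Ct^2$, so that $\Delta_-\ge c\sigma^2$.
\end{Rem}

\section{The periodic variant}

We now drop Assumption \ref{hiid}. A \emph{profile of period $L$} is a deterministic $L\ZZ^d$-periodic function $\eta:\ZZ^d\times V\to[-1,1]$ which satisfies \eqref{twoway} and has mean zero in each direction. We let $n\to\infty$ through multiples of $L$. Constants in this section do not depend on the profile.

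\begin{theo}\label{per}
Under Assumptions \ref{hg}--\ref{hnd}, there is $c>0$ such that:
\begin{enumerate}
\item if $D=\infty$, then $\Ec_n\to\overline\Ec$ for every $L$, every profile of period $L$ and every $\sigma\le c/\log(2L)$;
\item if $D<\infty$, there is a profile for which $\liminf_n\Ec_n\ge\overline\Ec+c\sigma^2$ for all $\sigma\in(0,1)$.
\end{enumerate}
\end{theo}

\begin{proof}
Shift the profile by a uniform element of $(\ZZ/L\ZZ)^d$. This makes it stationary, ergodic and centered, and does not change $\Ec_n$. So Lemma \ref{dual}, the criterion \eqref{crit} and the estimate \eqref{rigid} are available.

\textbf{1.)} Fix $v\in V_+$ and let $\zeta=\eta(\cdot,v)$. A frequency of $\zeta$ is either in $Z$ or at distance at least $2\pi/(KL)$ from $Z$. Hence $T_{\chi_B}\zeta=0$ for all but $C\log(2L)$ balls. For each of those, $\tn{T_{\chi_B}\zeta}\le C$ by \eqref{rigid}.

The remainder $\zeta-\sum_BT_{\chi_B}\zeta$ is a sum of at most $K^d$ Fourier modes $f$, each with a frequency $k_0\in Z$ and with $|f|\le1$. If $p_v(k_0)=0$, apply Lemma \ref{chain} to any chain, with $f_i=0$. Otherwise apply it to the chain \eqref{avoid}, with $f_i=p_v(k_0)f/p_{w_i}(k_0)$. In both cases $\tn f\le C$.

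Thus $\tn{\sigma\zeta}\le C\sigma\log(2L)\le\delta$ if $c$ is small. Now \eqref{crit} with $r=0$ gives $\Delta_+\le0$, and Lemma \ref{dual} gives $\Delta_-\ge0$.

\textbf{2.)} Let $\Gamma$, $v_0$, $\epsilon_v$ and $\epsilon_F$ be as in \eqref{phi}. The group $\ZZ^d/\Gamma$ is finitely generated and abelian, so some subgroup $\Gamma'\supset\Gamma$ of finite index does not contain $v_0$. Put $\psi=\mathbf 1_{\Gamma'}$ and
\[
\eta(x,v)=-\epsilon_v\nabla_v\psi(x).
\]
Since $\epsilon_{-v}=-\epsilon_v$, this is a profile, and $\eta(\cdot,v_0)\not\equiv0$. Shift $\psi$ together with $\eta$, and take $u_F=t\epsilon_F\psi$. As $\nabla_v\psi=0$ for $v\in\Gamma$, \eqref{phi} gives $\vp=-t\eta$. By \eqref{low},
\[
\Delta_-\ge\sigma t\sum_v\mb_v\,\EE\,\eta(0,v)^2-Ct^2.
\]
We conclude by taking for $t$ a small multiple of $\sigma$.
\end{proof}

\end{document}
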